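# A PATH LENGTH PROOF OF THE LAM–McPHERSON CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we reconsider the modified iteration of Lam and McPherson for a system $f(x)=b$ of $m$ equations in $n\le m$ unknowns. Their convergence theorem gives an explicit linear rate when $f$ is $C^2$, the Jacobian has rank $n$, and a Kantorovich condition $h<1/2$ holds. We prove the theorem, with the same radius and rate, by estimating the length of the polygon through the iterates. One integral shows both that the iterates remain in the prescribed ball and that they converge. Neither a fixed point theorem nor a majorizing sequence is used. The rank condition is needed only at the initial point, and convergence also follows for $h=1/2$, without a linear rate. Finally, we show that their least squares description of the limit of the unmodified iteration fails for some weights, and we determine exactly when it holds.

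## I. INTRODUCTION

We are concerned with the numerical solution of

$$f(x)=b, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $b\in\mathbb R^m$ is given. Let $J(x)$ be the Jacobian matrix of $f$, let $R$ be a symmetric positive definite matrix of order $m$, and put $G(x)\triangleq J^T(x)RJ(x)$. Lam and McPherson [1] studied the iteration equation

$$x^{k+1}=x^k-G^\dagger(x^k)\,J^T(x^k)\,R\,[f(x^k)-b] \tag{2}$$

and a modified equation in which the matrices are evaluated only once:

$$x^{k+1}=x^k-T\,[f(x^k)-b],\qquad T\triangleq G^\dagger(x^0)\,J^T(x^0)\,R. \tag{3}$$

For $R=I$ these iterations go back to Ben-Israel [2,3]. Theorem 4 of [1], which concerns (3), is the only theorem of that report that establishes convergence, and we take it as the main result.

That theorem is a form of Kantorovich's theorem on the modified Newton method [4, Chapter XVIII], of which refinements may be found in [5–7]. There are two standard proofs. One compares the iterates with a scalar majorizing sequence [4,7]. The other, the simplest we know of in the literature, verifies the hypotheses of the contraction mapping theorem; see [8, Section 2] for a recent account.

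In Section II we prove the theorem without either device and compare the three arguments. In Section III we turn to Theorems 1–3 of [1], which describe the limit of (2) on the assumption that it exists. Two of them follow in a few lines, and the remaining one needs a correction. The two sections are independent.

Vectors carry the Euclidean norm and matrices the induced norm. We write $A^\dagger$ for the Moore–Penrose inverse of $A$. The derivative of $J$ is denoted by $J'$, with $\|J'(x)\|=\sup_{\|z\|=1}\|J'(x)z\|$. By the mean value inequality we mean the bound $\|u(t_2)-u(t_1)\|\le\int_{t_1}^{t_2}\|u'(t)\|\,dt$ for a $C^1$ function $u$ with vector or matrix values.

## II. THE MODIFIED ITERATION EQUATION

We first state and prove the convergence theorem. We then discuss earlier proofs and close the section with an example.

### II.1 Convergence of the Iterated Sequence

**Theorem 1**

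Let $f:\mathbb R^n\to\mathbb R^m$ be $C^2$, with $m\ge n$, and let $J(x^0)$ have rank $n$. Given positive constants $\alpha,\beta,\gamma_1,\gamma_2,\gamma_3$ with $h\triangleq\alpha\beta\gamma_1\gamma_2\gamma_3\le 1/2$, define

$$q\triangleq1-\sqrt{1-2h},\qquad r\triangleq\frac{q}{h}\,\beta,\qquad N\triangleq\{x:\|x-x^0\|\le r\}.$$

Suppose that

1. $\|G^\dagger(x^0)\|\le\alpha$;
2. $\|T[f(x^0)-b]\|\le\beta$;
3. $\|R\|\le\gamma_1$, $\|J(x^0)\|\le\gamma_2$, and $\|J'(x)\|\le\gamma_3$ for all $x\in N$.

Then the sequence generated by (3) remains in $N$ and converges to a point $x^*\in N$ with $T[f(x^*)-b]=0$. Moreover,

$$\|x^{k+1}-x^*\|\le q^{k+1}\,\|x^0-x^*\|,\qquad k=0,1,\ldots, \tag{4}$$

where $q<1$ if $h<1/2$.

**Proof:** Put $K\triangleq h/\beta$. Then $Kr=q$, and the identity $h+q^2/2=q$ becomes $\beta+Kr^2/2=r$. Write (3) as $x^{k+1}=g(x^k)$ with $g(x)\triangleq x-T[f(x)-b]$. Since $J(x^0)$ has rank $n$, the matrix $G(x^0)$ is positive definite and $TJ(x^0)=I$. Also $\|T\|\le\alpha\gamma_1\gamma_2$, so the mean value inequality for $J$ gives

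$$\|g'(x)\|=\|T[J(x^0)-J(x)]\|\le K\|x-x^0\|,\qquad x\in N. \tag{5}$$

Let $s_k$ be the length of the polygon with successive vertices $x^0,\ldots,x^k$. We show by induction that $s_k\le r$, starting from $s_0=0$. Suppose $s_k\le r$, and let $c(t)$, $0\le t\le s_k$, trace the polygon at unit speed. Then $\|c(t)-x^0\|\le t\le r$. The image curve $g(c(t))$ passes through $x^1,\ldots,x^{k+1}$ at the times $s_0,\ldots,s_k$, so its length is at least $\sum_{j=1}^k\|x^{j+1}-x^j\|$. By condition 2 and (5),

$$s_{k+1}\le\|x^1-x^0\|+\int_0^{s_k}\|g'(c(t))\|\,dt\le\beta+\int_0^{r}Kt\,dt=r. \tag{6}$$

Thus $\sum_{k\ge0}\|x^{k+1}-x^k\|\le r$. Hence the iterates lie in $N$ and converge to some $x^*\in N$. By continuity $g(x^*)=x^*$, that is, $T[f(x^*)-b]=0$.

Finally, (5) gives $\|g'\|\le q$ on the convex set $N$. Therefore

$$\|x^{k+1}-x^*\|=\|g(x^k)-g(x^*)\|\le q\,\|x^k-x^*\|, \tag{7}$$

and (4) follows.

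Q.E.D.

Theorem 4 of [1] is the case in which $h<1/2$ and $J(x)$ has rank $n$ throughout $N$. Our $r$ is the radius denoted there by $\rho(h)\beta$, and (4) is the estimate numbered (79).

When $h<1/2$, the limit is also the only solution of $T[f(x)-b]=0$ in $N$, because (7) holds with any such solution in place of $x^*$.

### II.2 Relation to Earlier Proofs

Each of the proofs below rests on a derivative bound such as (5). They differ in how they produce the limit.

**II.2.1 The proof of Lam and McPherson.** The argument in [1] expands $\rho(h)$ in a power series, proves $g(N)\subseteq N$ by Taylor's formula, and extracts a convergent subsequence by compactness. The rate is then obtained from repeated use of the mean value theorem. In passing from (96) to (97), the limit of the subsequence is taken to be a fixed point of $g$. This requires a further argument, since a subsequential limit of an orbit need not be fixed. The question does not arise above, because (6) gives convergence of the whole sequence.

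**II.2.2 The contraction proof.** This proof, as in [8, Section 2], has three parts:

(a) integrate (5) along each radius of $N$ to obtain $g(N)\subseteq N$;

(b) deduce from (5) that $g$ has Lipschitz constant $q$ on $N$;

(c) apply the contraction mapping theorem.

In that proof the integral in (a) shows only that the iterates are bounded. Convergence is left to (c), whose usual proof bounds the steps by a second induction and sums a geometric series.

In (6) the same integral $\int_0^rKt\,dt$ is taken along the path of the iterates instead of a radius. It then bounds the sum of the steps directly, so the second induction and the geometric series disappear. Part (b) is needed only for the rate. In particular, the existence of the limit does not depend on $q<1$. This is why the proof includes $h=1/2$, where the contraction mapping theorem is not applicable in general.

**II.2.3 The majorant proof.** This is the closest in idea to ours. Kantorovich's method [4], restated in [7, Section 2.1], introduces a second iteration

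$$t_0=0,\qquad t_{k+1}=\beta+Kt_k^2/2.$$

One shows that $t_k$ increases and is bounded by $r$. One then proves $\|x^{k+1}-x^k\|\le t_{k+1}-t_k$ inductively, by comparing corresponding points of the segments $[x^{k-1},x^k]$ and $[t_{k-1},t_k]$. The simplified treatments of Newton's method itself in [9,10] also use scalar majorants.

The quadratic function in (6) is Kantorovich's, and his theory already yields the bound on the total length and the case $h=1/2$. We claim no novelty for these conclusions. Our simplification is to run the induction on the actual length of the path, so that there is no second iteration to analyze and no step-by-step comparison to maintain. The general plan of proving convergence by bounding the length of a trajectory is familiar from Łojasiewicz's work on gradient flows and its discrete versions [11].

### II.3 An Example

Take $m=n=1$, $R=1$, $x^0=0$, $f(x)=x-x^2/2$ and $b=h>0$. We may choose $\alpha=\gamma_1=\gamma_2=\gamma_3=1$ and $\beta=h$, and (3) becomes

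$$x^{k+1}=h+\tfrac12(x^k)^2.$$

For $h\le1/2$ the iterates increase to $q=r$, so the total length is exactly $r$. Furthermore,

$$\frac{q-x^{k+1}}{q-x^k}=\frac{q+x^k}{2}\longrightarrow q.$$

For $h>1/2$ there is no real fixed point and the sequence diverges. Hence the radius $r$, the ratio $q$ and the threshold $1/2$ are all best possible.

## III. CONVERGED VALUES OF THE ITERATION EQUATION

In this section $x^*$ denotes the limit of a convergent sequence generated by (2). Write

$$J_*\triangleq J(x^*),\qquad v\triangleq f(x^*)-b,\qquad P\triangleq(J_*J_*^T)^\dagger(J_*J_*^T).$$

Thus $P$ is the orthogonal projection onto the range of $J_*$. Theorem 1 of [1] asserts that, if $m>n$ and $J$ has rank $n$, then $x^*$ is a local minimum point of

$$e^p(x)\triangleq\big(P[f(x)-b]\big)^T\,R\,\big(P[f(x)-b]\big). \tag{8}$$

### III.1 A Counterexample

Let $n=1$, $m=2$ and

$$f(x)=\begin{bmatrix}x\\x\end{bmatrix},\qquad b=\begin{bmatrix}2\\-1\end{bmatrix},\qquad R=\begin{bmatrix}1&0\\0&2\end{bmatrix}.$$

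Here $G=3$ and $J^TR[f(x)-b]=3x$, so (2) reaches $x^*=0$ in one step. On the other hand, $P[f(x)-b]=(x-\tfrac12)[1,1]^T$, and so $e^p(x)=3(x-\tfrac12)^2$. This function has no local minimum at $0$.

The step of [1] that fails is its equation (33), which states that $P$ and $R$ commute.

### III.2 Properties of the Limit

The next theorem gives the exact condition. For $R=I$, the stationarity in part (i) is the familiar property of Ben-Israel's iteration [3].

**Theorem 2**

Let $f$ be $C^1$, with $m$ and $n$ arbitrary, and suppose that the sequence generated by (2) converges to $x^*$.

(i) We have $J_*^TRv=0$. If $J_*$ has rank $m$, then $f(x^*)=b$.

(ii) The point $x^*$ is a local minimum point of (8) if and only if $Pv=0$, and it is then a global minimum point. This condition holds whenever $PR=RP$.

(iii) If $P$ in (8) is replaced by the projection onto the range of $J_*$ that is orthogonal for the inner product $y^TRz$, then $x^*$ is always a global minimum point.

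**Proof:** The symmetric matrix $G(x)$ has the same null space as $J(x)$, and hence the same range as $J^T(x)$. Thus $GG^\dagger J^T=J^T$, and (2) implies

$$G(x^k)(x^k-x^{k+1})=J^T(x^k)\,R\,[f(x^k)-b].$$

Letting $k\to\infty$ gives $J_*^TRv=0$. If $J_*$ has rank $m$, then $J_*^TR$ is injective and $v=0$. This proves (i).

If $Pv=0$, the nonnegative function $e^p$ vanishes at $x^*$, which is therefore a global minimum point. Conversely, at a local minimum we have $0=\nabla e^p(x^*)=2J_*^TRPv$, since $J_*^TP=J_*^T$. Writing $Pv=J_*z$, we obtain $(Pv)^TR(Pv)=z^TJ_*^TRPv=0$, so $Pv=0$. If $PR=RP$, then (i) gives $RPv=PRv=0$, and again $Pv=0$. This proves (ii).

By (i), $v$ is orthogonal to the range of $J_*$ for the inner product $y^TRz$. The projection in (iii) therefore annihilates $v$, and the corresponding nonnegative error function vanishes at $x^*$.

Q.E.D.

Part (i) contains Theorems 2 and 3 of [1]. Parts (ii) and (iii) are corrected forms of its Theorem 1.

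## IV. CONCLUDING REMARKS

We have proved the convergence theorem of Lam and McPherson, with its original constants, from one observation: if the polygon through the iterates has length at most $r$, it still has length at most $r$ after the next step. The proof uses only the mean value inequality and the convergence of absolutely convergent series. We have also determined when a limit of (2) minimizes the projected error function of [1].

We note that the two iterations solve different equations in general. The limit of (3) in Theorem 1 satisfies $J^T(x^0)R[f(x^*)-b]=0$, whereas a limit of (2) satisfies $J^T(x^*)R[f(x^*)-b]=0$. When $m>n$, neither need be a solution of (1).
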